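\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\cl}{cl}

\title{A Product Theorem for Overlays of Levels, and the Extreme Points of Multi-Objective Partition Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The run-time of MOEA/D on the $k$-objective minimum weight base problem is governed by the number of extreme points, for which the known bound on $m$ elements is $O(m^{2(k-1)})$. For every fixed $k$ and $\eps>0$, we lower this to $O(m^{4(k-1)/3+\eps})$ for all partition matroids, with any number of blocks and any capacities. The same bound holds for all direct sums of matroids that each have a bounded number of cyclic flats. On these instances, given a suitable trade-off set, the exponent of $m$ in the run-time bound of MOEA/D drops from $2k$ to $(4k+2)/3+\eps$. The proof rests on a product theorem that holds in every fixed dimension: up to a factor $m^\eps$, the complexity of an overlay of levels of hyperplane arrangements is bounded by products of bounds for bands of levels in single arrangements. As a consequence, the lower bound $\Omega(m^{k-1})$ for partition matroids has the right exponent if and only if the $k$-set conjecture holds in all dimensions up to the number of objectives. We obtain no improvement for spanning trees of general graphs.
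\end{abstract}

\section{Introduction}
Many methods for multi-objective optimization proceed by minimizing weighted sums of the objectives. The evolutionary algorithm MOEA/D \cite{ZL} can be run in this way, with one subproblem for each trade-off. The objective vectors that weighted sums single out are the extreme points of the instance. Their number determines how many subproblems are needed to collect all of them.

Evolutionary algorithms have been analyzed on this task for bi-objective spanning trees \cite{Neumann,Cerf}. Do, Neumann, Neumann and Sutton \cite{DNNS} treated matroid bases with any fixed number $k$ of objectives. They showed that the extreme points give a $k$-approximation of the non-dominated front, and that MOEA/D spends about $m^2$ search points on each of them, where $m$ is the number of elements. The rest of their run-time bound is the estimate $O(m^{2(k-1)})$ for the number of extreme points. It is obtained by counting the orders in which a trade-off can sort the elements.

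For $k=2$, the worst case over matroids of rank $n$ is $\Theta(mn^{1/3})$, by results of Dey \cite{Dey} and Eppstein \cite{Eppstein}. For $k\geq3$, the count of orders has been the general bound from the work of Onn \cite{Onn} to the most recent treatments \cite{HR,PLP}. Better bounds are known in two simple cases. A single cardinality constraint gives $O(m^k)$ extreme points, and improving this is the $k$-set problem of discrete geometry \cite{Wagner}.\footnote{The letter in the name of this problem is unrelated to our $k$.} Choosing one element from each of several blocks gives $O(m^{k-1})$ \cite{Weibel}. Partition matroids combine these two cases. Once there are $k-1$ blocks with large capacities, we know of no earlier bound whose exponent grows more slowly than $2k$.

In this paper, we prove the bound $O(m^{4(k-1)/3+\eps})$ for all partition matroids, for fixed $k$ and $\eps>0$. It extends to direct sums of matroids with boundedly many cyclic flats each, which include all matroids defined by a bounded number of cardinality constraints. We also identify what is left to do for this class. The optimal exponent $k-1$ holds for partition matroids exactly when the $k$-set conjecture holds in dimensions $2,\ldots,k$. Our bound depends on the number of cyclic flats, so it leaves the question open for arbitrary matroids and for graphic matroids.

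These results come from a theorem on overlays of levels. Each block divides the trade-off space into cells, and the extreme points correspond to the cells of the common refinement. If the blocks depend on disjoint sets of parameters, then their cell counts multiply. We show that the corresponding product of upper bounds remains valid, up to a factor $m^\eps$, when every block depends on all parameters. The upper bounds must be given for bands of consecutive levels, and such bounds are available \cite{Dey,SST,CCZ}.

The proof uses several known tools. We sample in the manner of Clarkson and Shor \cite{CS}, and we give each block its own height coordinate, as in the Cayley trick for Minkowski sums \cite{KT}. Charging the vertices of an overlay to vertices of other types is familiar from work on lower envelopes \cite{ASS,KS}. Recursion on the width of a band is used for a single arrangement in \cite{CCZ,CQW}. What we add is to thin out the samples one block at a time, in an order that forces every error term to have a lexicographically larger type.

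\section{Preliminaries \& Problem}
We use the matroid terminology of \cite{Oxley}. A matroid has a ground set $E$ of size $m$, a rank function $r$ and a closure operator $\cl$. A \emph{partition matroid} is a direct sum of uniform matroids, so its bases contain a prescribed number of elements from each of several disjoint blocks. A \emph{cyclic flat} is a flat that is a union of circuits. A uniform matroid has at most two cyclic flats.

An instance of the multi-objective minimum weight base (MOMWB) problem consists of a matroid and a $k\times m$ matrix $w$ of positive integers, with largest entry $w_{max}$. The \emph{image} of a base $x\in\{0,1\}^m$ is $wx$. A \emph{trade-off} is a point of $U=\{\lambda\in\R^k_{\geq0}:\sum_i\lambda_i=1\}$. Throughout, $k\geq2$ is fixed and $d:=k-1$. Hidden constants may depend on $k$ and $\eps$.

\begin{definition}
A vector $y$ is an \emph{extreme point} if there is a trade-off $\lambda$ such that every base minimizing $\lambda^\intercal wx$ has image $y$.
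\end{definition}

It is more convenient to give each element an arbitrary affine function on $\R^d$ as its weight. We then call a base \emph{exposed} if it is the unique minimum weight base at some point of $\R^d$.

\begin{lemma}\label{lem:transfer}
For every matroid, the maximum number of extreme points over all $w$ equals the maximum number of exposed bases over all choices of affine functions on $\R^d$.
\end{lemma}
\begin{proof}
The scalarized weights are affine functions on the affine hull of $U$. Fix a witnessing trade-off for each extreme point, and perturb the functions so that their values are distinct at every witness. If the perturbation is small, then the unique optimum at a witness was optimal there before. Distinct extreme points therefore give distinct exposed bases.

Conversely, fix a witness for each exposed base, and map $U$ affinely onto a simplex containing all witnesses. Each function becomes $\lambda^\intercal v$, where $v$ lists its values at the corners of the simplex. Add a large constant to all entries, move them to nearby rationals, and clear denominators. Each of the bases is still the unique optimum at its witness, so their images are distinct extreme points.
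\end{proof}

Let $H$ be a finite family of affine functions on $\R^p$. The \emph{depth} of $(\lambda,t)\in\R^{p+1}$ is the number of $\varphi\in H$ with $\varphi(\lambda)<t$. A \emph{simple vertex} is a point that lies on exactly $p+1$ of the graphs and is their only common point. Simple vertices keep their depths under small perturbations, so upper bounds proved in general position apply to the simple vertices of any family.

\begin{definition}\label{def:band}
Let $s\geq2$. A number $\alpha\geq0$ is a \emph{band exponent} for $s$ if for every $\eta>0$ there is a constant $C$ with the following property. For all $M\geq2$, $h\geq1$ and $q\in\R$, any family of at most $M$ affine functions on $\R^{s-1}$ has at most $CM^\eta h^s(1+M/h)^\alpha$ simple vertices with depth in $[q-h,q+h]$.
\end{definition}

We use two published bounds. Any $j$ consecutive levels of an arrangement of $M$ lines have $O(M^{4/3}j^{2/3})$ vertices \cite{Dey}. For $M$ planes the bound is $O(M^{5/2}j^{1/2})$; see \cite[Lemma 5.1]{CCZ}, which builds on \cite{SST}. In every dimension there are at most $M^s$ simple vertices. Hence
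\begin{equation}\label{eq:known}
\alpha_2=4/3,\qquad \alpha_3=5/2,\qquad \alpha_s=s\quad(s\geq4)
\end{equation}
are band exponents, and all of them satisfy $\alpha_s\leq\frac43(s-1)$.

Families $H_1,\ldots,H_g$ on $\R^p$ are \emph{generic} if, for all non-empty $X_i\subseteq H_i$, the set of points at which the functions within each $X_i$ agree has dimension $p-\sum_i(|X_i|-1)$. A negative dimension means that the set is empty. Any families become generic after an arbitrarily small perturbation. A simplex $\Delta\subset\R^p$ is \emph{generic} if the families remain generic on the affine hull of each of its faces. Every finite set lies in the interior of a generic simplex, since we can perturb the corners of a large simplex.

\section{Complexity of overlays of levels}
A \emph{type} is a possibly empty multiset $\sigma=\{\sigma_1,\ldots,\sigma_g\}$ of integers that are at least $2$. We write $|\sigma|:=\sum_i\sigma_i$ and $\dim\sigma:=\sum_i(\sigma_i-1)$, and we only consider the finitely many types with $\dim\sigma\leq d$. To compare two types, we list their entries in decreasing order, pad with zeros, and use the lexicographic order $\succ$. Given band exponents $\alpha_2,\ldots,\alpha_{d+1}$, let
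\[
A:=\max_{\dim\sigma\leq d}\ \sum_i\alpha_{\sigma_i}.
\]
The values in \eqref{eq:known} give $A=4d/3$.

\begin{definition}
Let $H_1,\ldots,H_g$ be generic families on $\R^{\dim\sigma}$, and let $q_1,\ldots,q_g\in\R$. A \emph{$\sigma$-vertex} is a tuple of sets $X_i\subseteq H_i$ with $|X_i|=\sigma_i$. It determines a unique point $\lambda$ at which the functions in each $X_i$ have a common value $t_i$. It is \emph{$h$-near} if, for every $i$, the depth of $(\lambda,t_i)$ in $H_i$ differs from $q_i$ by at most $h$. We let $V_\sigma(m,h)$ be the maximum number of $h$-near $\sigma$-vertices over all such families with at most $m$ functions each and all $q_i$.
\end{definition}

In this section $m\geq2$, and $X\lesssim Y$ means that $X=O(m^\eta Y)$ for every $\eta>0$. Let $e_\sigma$ be the infimum of all $a\geq0$ such that
\begin{equation}\label{eq:exponent}
V_\sigma(m,h)\lesssim h^{|\sigma|}(1+m/h)^a\qquad\text{uniformly for real }h\geq1.
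\end{equation}
Clearly $e_\sigma\leq|\sigma|$. For the type consisting of $d$ pairs, this is the exponent $2d$ that we want to improve. We will show that $e_\sigma\leq A$ for all types.

\subsection{Arrangements with mixed sampling rates}
Fix a non-empty type with $\sigma_1\leq\cdots\leq\sigma_g$, and put $p:=\dim\sigma$. Fix generic families $H_i$ of at most $m$ functions on $\R^p$, numbers $q_i$, and real parameters $h,\rho\geq1$ with $\rho h\leq m$. Let $\nu:=m/h$.

Choose a generic simplex $\Delta$ whose interior contains the points of all $\sigma$-vertices, and choose $T$ larger than the absolute values of all functions on $\Delta$. We work in the polytope $\Pi:=\Delta\times[-T,T]^g$, with points $y=(\lambda,t_1,\ldots,t_g)$. A function $\varphi\in H_i$ is identified with the hyperplane $t_i=\varphi(\lambda)$. We write $\dep_i(y)$ for the depth of $(\lambda,t_i)$ in the full family $H_i$.

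Consider these hyperplanes together with the facet hyperplanes of $\Pi$. Suppose that $\lambda$ lies in the relative interior of a $p'$-dimensional face of $\Delta$, and that $y$ lies on $\tau_i$ hyperplanes whose equation involves $t_i$. If $t_i=\pm T$, then $\tau_i=1$. By genericity, the hyperplanes through $y$ intersect in dimension $p'+g-\sum_i\tau_i$, so their normals are linearly independent. Thus every subarrangement is simple within $\Pi$. At a vertex, all $\tau_i$ are positive and
\begin{equation}\label{eq:profile}
\sum_i(\tau_i-1)=p'.
\end{equation}
We call $\tau$ the \emph{profile} of the vertex. Its entries that are at least $2$ form a type, denoted by $\pi(\tau)$.

From each $H_i$ we draw a \emph{fine sample}, which includes each function with probability $1/h$, and a \emph{coarse sample}, which does so with probability $1/(\rho h)$. All choices are independent. For $0\leq j\leq g$, let $\mathcal A_j$ be the arrangement in $\Pi$ formed by the facets of $\Pi$, the coarse samples of $H_1,\ldots,H_j$, and the fine samples of $H_{j+1},\ldots,H_g$. Put
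\[
\ell:=(4d+2)\ln m+d+1,\qquad h_{i,j}:=\begin{cases}\rho h&\text{if }i\leq j,\\ h&\text{if }i>j.\end{cases}
\]
A vertex $y$ of $\mathcal A_j$ is \emph{close} if $|\dep_i(y)-q_i|\leq(2j+1)\ell h_{i,j}$ for all $i$. We distinguish two kinds of close vertices.
\begin{itemize}
\item A close vertex is \emph{regular} if $\tau_i=\sigma_i$ for all $i>j$. Let $a_j$ be their expected number.
\item A close vertex is \emph{overfull} if $\tau_i\geq\sigma_i$ for all $i>j$, with at least one strict inequality. Let $b_j$ be their expected number.
\end{itemize}
An $h$-near $\sigma$-vertex gives a regular vertex of $\mathcal A_0$ whenever all its functions are in the fine samples. Therefore
\begin{equation}\label{eq:start}
\#\{h\text{-near }\sigma\text{-vertices}\}\leq h^{|\sigma|}a_0.
\end{equation}

We first bound the number of close vertices in terms of the exponents $e_\pi$.

\begin{lemma}\label{lem:profile}
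Fix $\delta>0$. The expected number of close vertices of $\mathcal A_j$ with profile $\tau$ is
\[
\lesssim\rho^{\sum_{i>j}\tau_i}(\nu/\rho)^{e_{\pi(\tau)}+\delta}.
\]
\end{lemma}
\begin{proof}
Let $\pi:=\pi(\tau)$ and $I:=\{i:\tau_i\geq2\}$. By \eqref{eq:profile}, the vertex lies over one of the $O(1)$ faces of $\Delta$ of dimension $\dim\pi$. Fix this face. The functions through the vertex from the families with $i\in I$ form a $\pi$-vertex on the affine hull of the face, and it is $(2g+1)\ell\rho h$-near. By \eqref{eq:exponent}, the number of candidates is $\lesssim(\rho h)^{|\pi|}(\nu/\rho)^{e_\pi+\delta}$. Each candidate is sampled with probability
\[
\prod_{i\in I}h_{i,j}^{-\tau_i}\leq(\rho h)^{-|\pi|}\rho^{\sum_{i>j}\tau_i}.
\]

A candidate determines $\lambda$, and it remains to choose $t_i$ for $i\notin I$. By genericity, the functions of such a family $H_i$ have distinct values at $\lambda$. Hence $O(\ell h_{i,j})$ of them give a depth in the permitted range, and each is sampled with probability $1/h_{i,j}$. Including $t_i=\pm T$, the expected number of choices is $O(\ell)$. Samples from different families are independent, so these bounds multiply.
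\end{proof}

Next, we replace one fine sample by a coarse one. The cost is given by the band exponent of a single family.

\begin{lemma}\label{lem:step}
For $1\leq j\leq g$, we have $a_{j-1}\lesssim\rho^{\alpha_{\sigma_j}}(a_j+b_j)+1$.
\end{lemma}
\begin{proof}
Say that a hyperplane \emph{separates} two points if they lie strictly on opposite sides of it. The functions of $H_i$ that separate two given points form one of $O(m^{2d+2})$ possible sets, because the arrangement of their graphs has $O(m^{d+1})$ faces. A sample of rate $1/u$ misses a given set of more than $\ell u$ functions with probability at most $e^{-\ell}$. So, except with probability $O(m^{-2d})$, the following holds for all $i$:
\begin{equation}\label{eq:net}
\text{two points of a closed face of $\mathcal A_j$ are separated by at most $\ell h_{i,j}$ functions of $H_i$.}
\end{equation}
At most $d+1$ functions of $H_i$ pass through any point. Thus \eqref{eq:net} implies that $\dep_i$ varies by at most $2\ell h_{i,j}$ on each closed face.

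Let $s:=\sigma_j$. Let $Q$ be the set of points that would be regular vertices of $\mathcal A_{j-1}$ if the fine sample of $H_j$ were all of $H_j$. Since the arrangements are simple, the actual regular vertices are exactly the points of $Q$ whose $s$ functions from $H_j$ are sampled. The set $Q$ is independent of that sample, so
\[
a_{j-1}=h^{-s}\,\mathbb E|Q|.
\]
We always have $|Q|=O(m^{2d})$, so the failure of \eqref{eq:net} contributes $O(1)$ to this expectation. Assume from now on that \eqref{eq:net} holds.

Let $y\in Q$. The hyperplanes of $\mathcal A_{j-1}$ through $y$ that do not come from $H_j$ also belong to $\mathcal A_j$. They intersect in a flat $L$ of dimension $s$. None of their equations involves $t_j$, so $L=L'\times\R$, where $\dim L'=s-1$ and the last coordinate is $t_j$. Assign $y$ to a closed $s$-dimensional face $P\subset L$ of $\mathcal A_j$ that contains it.

We bound the number of points assigned to a face $P$. It is a simple polytope, so if it has $v(P)$ vertices, then its barycentric subdivision has $s!\,v(P)$ simplices. Let $K$ be one of them. Let $H_K$ consist of the functions of $H_j$ that separate two corners of $K$ or pass through a corner. By \eqref{eq:net}, $|H_K|=O(\ell\rho h)$. Every other function of $H_j$ lies strictly below all of $K$ or strictly above all of $K$. So on $K$, the depth in $H_K$ differs from $\dep_j$ by a constant.

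View $H_K$ as a family of affine functions on $L'$. The points of $K$ assigned to $P$ are simple vertices of this family, and their depths lie in an interval of half-width $(2j-1)\ell h$. By Definition \ref{def:band}, their number is $\lesssim h^s\rho^{\alpha_s}$. Hence
\[
|Q|\lesssim h^s\rho^{\alpha_s}\sum_Pv(P),
\]
where the sum is over the faces to which some point is assigned.

Finally, let $y$ be assigned to $P$, and let $y'$ be a vertex of $P$. For every $i$,
\[
|\dep_i(y')-q_i|\leq(2j-1)\ell h_{i,j-1}+2\ell h_{i,j}\leq(2j+1)\ell h_{i,j},
\]
so $y'$ is a close vertex of $\mathcal A_j$. It lies in $L$, so its profile satisfies $\tau_i\geq\sigma_i$ for all $i>j$. Thus $y'$ is regular or overfull. Each vertex belongs to $O(1)$ faces, so $\sum_Pv(P)$ is at most a constant times the number of regular and overfull vertices. Taking expectations proves the claim.
\end{proof}

The overfull vertices are the error terms of this recursion. They can be controlled because the families are processed in increasing order of $\sigma_i$.

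\begin{lemma}\label{lem:lex}
If $\tau$ is the profile of an overfull vertex of $\mathcal A_j$, then $\pi(\tau)\succ\sigma$.
\end{lemma}
\begin{proof}
The $g-j$ largest entries of $\sigma$ are $\sigma_{j+1},\ldots,\sigma_g$. The type $\pi(\tau)$ contains the entries $\tau_i\geq\sigma_i$ for $i>j$. So for each $u\leq g-j$, the $u$th largest entry of $\pi(\tau)$ is at least the $u$th largest entry of $\sigma$. Equality cannot hold for all such $u$, since $\sum_{i>j}\tau_i>\sum_{i>j}\sigma_i$.
\end{proof}

\subsection{The product theorem}
\begin{theorem}\label{thm:product}
Let $\alpha_2,\ldots,\alpha_{d+1}$ be band exponents. For every type $\sigma$ with $\dim\sigma\leq d$, every $\eps>0$ and all $h\geq1$,
\[
V_\sigma(m,h)=O\bigl(m^\eps h^{|\sigma|}(1+m/h)^A\bigr).
\]
In particular, this holds with $A=4d/3$.
\end{theorem}
\begin{proof}
It suffices to show that $e:=\max_\pi e_\pi$ is at most $A$. Suppose that $e>A$. Among the types with exponent $e$, let $\sigma$ be the lexicographically largest. It is non-empty, since the empty type has exponent $0$. Let $e'$ be the maximum of $e_\pi$ over all $\pi\succ\sigma$, or $0$ if there is no such type. Then $0\leq e'<e$.

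Apply the construction above to $\sigma$. Using Lemma \ref{lem:step} for $j=1,\ldots,g$, together with $\sum_j\alpha_{\sigma_j}\leq A$, we get
\[
a_0\lesssim\rho^A\Bigl(1+a_g+\sum_{j=1}^gb_j\Bigr).
\]
Fix $\delta>0$. There are $O(1)$ profiles, and the entries of each sum to at most $p+g\leq2d$. Lemma \ref{lem:profile} gives $a_g\lesssim(\nu/\rho)^{e+\delta}$. Combined with Lemma \ref{lem:lex}, it also gives $b_j\lesssim\rho^{2d}\nu^{e'+\delta}$. By \eqref{eq:start},
\[
h^{-|\sigma|}V_\sigma(m,h)\lesssim\rho^A(\nu/\rho)^{e+\delta}+\rho^{A+2d}\nu^{e'+\delta}
\]
for all $1\leq h\leq m$ and $1\leq\rho\leq\nu$.

Choose $\gamma\in(0,1)$ with $\gamma(A+2d)<e-e'$, and set $\rho:=\nu^\gamma$. The two terms become powers of $\nu$ with exponents
\[
\gamma A+(1-\gamma)(e+\delta)\qquad\text{and}\qquad\gamma(A+2d)+e'+\delta.
\]
For small $\delta$, both are less than $e$. For $h>m$ we trivially have $V_\sigma(m,h)\leq h^{|\sigma|}$. So \eqref{eq:exponent} holds with some $a<e$, which contradicts $e_\sigma=e$.
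\end{proof}

\section{Number of extreme points in the MOMWB problem}
We now pass from vertices to bases. Let $Y_1,Y_2,\ldots$ be finitely many families of affine functions on $\R^d$, with integer capacities $0<q_i<|Y_i|$. A \emph{selection} consists of $q_i$ functions from each $Y_i$ such that, at some common point, the chosen functions of each family lie strictly below its other functions. The next lemma allows any number of families and any mix of sizes.

\begin{lemma}\label{lem:selections}
Suppose that $|Y_i|\leq b$ for all $i$ and $\sum_i|Y_i|\leq m'$, where $2\leq b\leq m'$. Then there are $O((m'/b)^db^{A+\eps})$ selections for every $\eps>0$.
\end{lemma}
\begin{proof}
Fix a witness point for each selection. A small perturbation preserves all selections and makes the families generic. Take a generic simplex $\Delta$ with all witnesses in its interior. For each selection, the points of $\Delta$ at which its defining inequalities hold weakly form a polytope. We charge the selection to a vertex $\lambda$ of this polytope.

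Let $I$ be the set of families whose $q_i$th and $(q_i+1)$st smallest values agree at $\lambda$. For $i\in I$, let $X_i$ be the set of all functions of $Y_i$ with that value, and let $u_i$ be the number of functions below them. Then $\kappa_i:=q_i-u_i$ satisfies $1\leq\kappa_i<|X_i|$. If $\lambda$ lies in the relative interior of a $p$-dimensional face of $\Delta$, then genericity gives $\sum_{i\in I}(|X_i|-1)=p$. In particular, at most $4^d$ selections are charged to $\lambda$.

Fix the face, the set $I$ and the sizes $|X_i|$, and let $n_0$ be the number of vertices with these data. We restrict all functions to the affine hull of the face. For $i\in I$, put $c_i:=\lfloor b/|Y_i|\rfloor$, and replace each $\varphi\in Y_i$ by the copies $\varphi+\theta,\ldots,\varphi+c_i\theta$, where $\theta>0$ is small. The new families have at most $b$ functions each.

Take one of the $n_0$ vertices, and choose a copy $\varphi+n_\varphi\theta$ of every $\varphi\in X_i$, for all $i\in I$. There is a unique point, close to $\lambda$, at which the chosen copies agree within each family. No other copy in that family has the same value there, and the depth is
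\[
c_iu_i+\sum_{\varphi\in X_i}(n_\varphi-1).
\]
Give $\kappa_i-1$ of the functions the index $c_i$, give two further functions the indices $j$ and $c_i+1-j$, and give the rest the index $1$. For each $j\in\{1,\ldots,c_i\}$, the depth is then $c_iq_i-\kappa_i$, which is within $d$ of $c_iq_i$.

We obtain $n_0\prod_{i\in I}c_i$ distinct $d$-near vertices of one type, and they survive a perturbation that makes the new families generic. Since $c_i\geq b/(2|Y_i|)$, Theorem \ref{thm:product} with $h=d$ gives
\[
n_0=O\Bigl(b^{A+\eps}\prod_{i\in I}\frac{|Y_i|}{b}\Bigr).
\]
The sum of these products over all $I$ with $|I|\leq d$ is $O((m'/b)^d)$. There are $O(1)$ choices for the face and the sizes, so the claim follows.
\end{proof}

The selections are exactly the exposed bases of a partition matroid. For other matroids, cyclic flats provide suitable blocks.

\begin{lemma}\label{lem:cyclic}
Given a matroid, consider the pairs $(Y,q)=(Z'\setminus Z,\ r(Z')-r(Z))$ with $0<q<|Y|$, where $Z\subset Z'$ are cyclic flats. Let $c,c'\in\R^E$ each have distinct entries. If $c$ and $c'$ have the same $q$ lightest elements in $Y$ for every such pair, then they have the same minimum weight base.
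\end{lemma}
\begin{proof}
The weight vectors for which these same elements are strictly lightest form an open convex set. After perturbing $c$ and $c'$ without changing their orders, the segment between them stays in this set and passes through one tie at a time. The Greedy algorithm takes an element exactly when it raises the rank of the set of lighter elements. So if the base changes at a tie between $e$ and $f$, and $S$ is the set of lighter elements, then
\[
r(S\cup\{e\})=r(S\cup\{f\})=r(S\cup\{e,f\})=r(S)+1.
\]

Put $S':=S\cup\{e,f\}$. Let $Z$ be the closure of the union of all circuits in $S$, and define $Z'$ from $S'$ in the same way. These are cyclic flats with $Z\subseteq Z'$. The elements of $S\setminus Z$ are the coloops of the restriction to $S$, and $S\cap Z$ spans $Z$. The same holds for $S'$ and $Z'$, so
\[
|S|-r(S)=|S\cap Z|-r(Z),\qquad |S'|-r(S')=|S'\cap Z'|-r(Z').
\]
Neither $e$ nor $f$ lies in $\cl(S)$, and neither is a coloop of the restriction to $S'$. Hence both lie in $Y:=Z'\setminus Z$. Subtracting the two equations gives $|S\cap Y|=q-1$, where $q:=r(Z')-r(Z)$. Thus $e$ and $f$ are tied in positions $q$ and $q+1$ of $Y$, which is impossible on the segment.
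\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the matroid is a direct sum of matroids with at most $b$ elements and at most $z$ cyclic flats each, where $2\leq b\leq m$. For fixed $k$ and $\eps>0$, every $k$-objective instance on it has $O((z^2m/b)^{k-1}b^{A+\eps})$ extreme points. In particular, their number is
\[
O\bigl((z^2mb^{1/3})^{k-1}\,b^\eps\bigr).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:transfer}, it suffices to count exposed bases. After a small perturbation, each of them has a witness at which all weights are distinct. Collect the pairs $(Y,q)$ of Lemma \ref{lem:cyclic} from all summands, and treat each $Y$ as a separate family of functions. These families have size at most $b$ and total size at most $z^2m$. By Lemma \ref{lem:cyclic}, applied to each summand, the witnesses of distinct exposed bases give distinct selections. Lemma \ref{lem:selections} gives the first bound, and $A=4(k-1)/3$ gives the second.
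\end{proof}

\begin{corollary}\label{cor:partition}
For fixed $k$ and $\eps>0$, a $k$-objective instance on a partition matroid has $O(m^{4(k-1)/3+\eps})$ extreme points. The same holds for direct sums of matroids with $O(1)$ cyclic flats each. This includes direct sums of matroids that are each defined by $O(1)$ constraints of the form $|x\cap C_i|\leq n_i$.
\end{corollary}
\begin{proof}
Take $b=m$ in Theorem \ref{thm:main}. Only the last sentence needs an argument. Consider a matroid defined by $t$ constraints. If $e$ and $f$ belong to the same sets $C_i$, then exchanging them is an automorphism. Suppose that a cyclic flat $Z$ contains $e$ but not $f$, and take a circuit $C\subseteq Z$ containing $e$. Then $(C\setminus\{e\})\cup\{f\}$ is a circuit, so $f\in\cl(Z)=Z$, a contradiction. Every cyclic flat is therefore a union of some of at most $2^t$ classes, and $z\leq2^{2^t}$.
\end{proof}

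We next consider how far the exponent can be lowered. Let $f_s(m)$ be the maximum number of simple vertices of equal depth among $m$ affine functions on $\R^{s-1}$. In its dual form, the $k$-set conjecture in dimension $s$ states that $f_s(m)=O(m^{s-1+\eps})$ for every $\eps>0$; see \cite{Wagner} for background.

\begin{theorem}\label{thm:equiv}
For fixed $k$, there are $k$-objective instances on partition matroids with $\Omega(m^{k-1})$ extreme points. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] The $k$-set conjecture holds in each dimension $s=2,\ldots,k$.
\item[(b)] For every $\eps>0$, all $k$-objective instances on partition matroids have $O(m^{k-1+\eps})$ extreme points.
\end{enumerate}
\end{theorem}
\begin{proof}
We count exposed bases, by Lemma \ref{lem:transfer}. If the blocks depend on disjoint sets of parameters, then their numbers of exposed bases multiply. A block of capacity one whose functions are $b$ tangents to a concave parabola has $b$ exposed bases and uses one parameter. Taking $k-1$ such blocks gives the familiar lower bound.

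Assume (a). An interval of half-width $h$ contains at most $3h$ depths, so $\alpha_s=s-1$ is a band exponent for every $s\leq k$. Then $A=k-1$, and Theorem \ref{thm:main} gives (b).

Assume (b), and take a generic family attaining $f_s(m)$. Fix a generic linear functional on $\R^s$. Each vertex is its unique minimizer on the closure of one adjacent cell of the arrangement, so distinct vertices give distinct cells. The depths of these cells take at most $s+1$ values. Hence for some $q$, at least $f_s(m)/(s+1)$ different sets occur as the $q$ lowest functions. Use this family as a block of capacity $q$, and add $k-s$ blocks of $m$ tangents, each with its own parameter. The resulting partition matroid has at most $km$ elements and $\Omega(f_s(m)m^{k-s})$ exposed bases. Now (b) gives $f_s(m)=O(m^{s-1+\eps})$.
\end{proof}

We remark that the coefficient $4/3$ cannot be lowered much without progress on a single arrangement. For $k=3g+1$, the same construction with $g$ blocks of three parameters each gives $\Omega(f_4(m)^g)$ extreme points on $gm$ elements. So a coefficient below $4/3-1/54$ would improve Sharir's bound $f_4(m)=O(m^{4-1/18})$ \cite{Sharir}.

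In the other direction, every better band exponent can be inserted into Theorem \ref{thm:main}. A 2026 preprint of Gu, as reported in \cite[Section 1.1]{CQW}, proves the conjecture in the plane. Granting that result, we may take $\alpha_2=1$. The exponents in Corollary \ref{cor:partition} for $k=3,4,5$ then become $5/2$, $4$ and $5$, up to $\eps$. None of our theorems depends on this preprint.

\section{MOEA/D with weight scalarization}
We consider MOEA/D as specified in \cite{DNNS}, with standard bit mutation, a rank penalty and any neighborhood size. It receives a set $\Lambda$ of trade-offs as input. By \cite[Theorem 3]{DNNS}, which builds on \cite{RS}, if the entries of each $\lambda\in\Lambda$ have a common denominator of at most $D$, then MOEA/D finds a minimum weight base for every $\lambda\in\Lambda$ within
\begin{equation}\label{eq:moead}
O\bigl(|\Lambda|\,m^2\log(m\,w_{max}D)\bigr)
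\end{equation}
search points in expectation. By \cite[Theorem 1]{DNNS}, one base for each extreme point gives a $k$-approximation. This means that for every base $x$, one of these bases $x'$ satisfies $wx'\leq k\,wx$ in all coordinates.

\begin{corollary}
Fix $k$ and $\eps>0$. For every $k$-objective instance covered by Corollary \ref{cor:partition}, there is a set of $O(m^{4(k-1)/3+\eps})$ trade-offs with which MOEA/D finds all extreme points, and hence a $k$-approximation, within
\[
O\bigl(m^{(4k+2)/3+\eps}\log(2w_{max})\bigr)
\]
search points in expectation.
\end{corollary}
\begin{proof}
Let $x$ be a base whose image is an extreme point. The vectors $\lambda\geq0$ for which $x$ is optimal form a pointed cone of dimension $k$. In its interior, all optimal bases have image $wx$. A base is optimal exactly when no single exchange improves it, so the cone is defined by inequalities with integer coefficients of absolute value at most $w_{max}$.

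By Cramer's rule, the extreme rays of the cone have integer generators with entries at most $(k-1)!\,w_{max}^{k-1}$. The sum of $k$ linearly independent generators lies in the interior. Scaling it into $U$ gives a trade-off with common denominator $O(w_{max}^{k-1})$. We take one such trade-off for each extreme point, and apply \eqref{eq:moead} and Corollary \ref{cor:partition} with $\eps/2$.
\end{proof}

For fixed $k$, the corresponding bound in \cite{DNNS} is $O(m^{2k}\log(m\,w_{max}))$. As in that work, the trade-off set depends on the instance, and the cost of computing it is not counted.

\section{Conclusion}
We have shown that an overlay of levels in fixed dimension satisfies, up to a factor $m^\eps$, the product of the band bounds for single arrangements. For partition matroids, and for direct sums of matroids with boundedly many cyclic flats each, this lowers the exponent in the number of extreme points from $2(k-1)$ to $4(k-1)/3+\eps$. The run-time bound of MOEA/D improves accordingly. For partition matroids, reaching the optimal exponent is equivalent to the $k$-set conjecture in dimensions $2,\ldots,k$.

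We have not settled the case of arbitrary matroids. Lemma \ref{lem:profile} uses the fact that each family has only one relevant level at each trade-off. In a connected matroid with many cyclic flats, exchanges can occur at linearly many different weights for the same trade-off. Whether the exponent $4(k-1)/3$ holds there as well remains open, even for spanning trees.

\end{document}
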